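\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\Banach{\mathcal{B}}
\newcommand\Exact{\mathcal{S}^0(\mathcal{B})}
\newcommand\Inputs{\mathfrak{F}_{\mathcal{D}}}
\newcommand\loss{\mathbb{L}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vs{\boldsymbol{s}}
\newcommand\vt{\boldsymbol{t}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Convergence of Regularized Learning\\
in Banach Spaces for Linear-functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

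\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the main convergence theorem in Ye's
theory of regularized learning for linear-functional data. The theorem
states that, in a Banach space with a predual, a bounded subnet of the
regularized empirical minimizers converges weakly* to a minimum-norm
minimizer of the expected risk, and that the risks and norms converge as
well. The proof passes to the limit twice in the inequality that defines the
empirical minimizers, once with the regularization parameter fixed and once
with the parameter tending to zero. It needs one elementary lemma and the
Banach--Alaoglu theorem. It uses no auxiliary optimization problem, no
uniform convergence, and no rate condition on the parameter. Ye's other two
convergence theorems follow in a few lines each.
\end{abstract}

\section{Introduction}

A learning problem asks for a minimizer of an expected risk $R$, as in
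Optimization~\eqref{eq:exact}, when only empirical risks $R_n$ built from
finitely many data are available. Regularized learning adds to $R_n$ a
penalty on the norm, with weight $\lambda$, and takes a minimizer
$f_n^\lambda$ of the sum, as in Optimization~\eqref{eq:approx}. The basic
question is whether $f_n^\lambda$ approaches a minimizer of $R$ as $n$ grows
and $\lambda$ decreases.

For independent random samples, this question is treated in reproducing
kernel Hilbert spaces in \cite{SC} and in reflexive Banach spaces in
\cite{CSV}. Ye \cite[Theorem 4.6]{Ye} answers it in every Banach space with
a predual, without convexity or any probabilistic assumption. The hypotheses
are that $R_n$ converges pointwise to $R$, that the input functionals form a
relatively compact set, and that the losses are locally Lipschitz uniformly
in $n$. The recent paper \cite{Ye2} restates the theorem for
nonlinear-functional data, under hypotheses that it reduces to these.

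The proof in \cite[Section 5.4]{Ye} goes through a third problem, the
minimization of the regularized \emph{expected} risk. It obtains uniform
convergence of $R_n$ on balls from the Arzel\`a--Ascoli theorem, and shows
that a subnet of $(f_n^\lambda)_n$ converges to a solution $f^\lambda$ of
the third problem. It then studies the optimal value as a function of
$\lambda$, shows that a subnet of $(f^\lambda)$ converges, and merges the
two approximations. Finally it extracts a third limit and compares it with
the second. These stages occupy ten lemmas.

A much shorter argument is classical in Tikhonov regularization: compare the
regularized solution with an exact solution, bound its norm, and use lower
semi-continuity of the norm. See \cite{SV}, \cite[Chapter 10]{EHN}, and, for
general minimization problems, \cite{Attouch}. A $\Gamma$-convergence
version for perturbed operators, which allows the weak* topology, is
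\cite[Proposition 3.7]{BHS}. For perturbed problems, the argument bounds the
norm by making the perturbation small relative to $\lambda$. If $\min R=0$,
it is enough to do this at one exact solution, as in
\cite[Theorem 4.8]{Ye}. If $\min R>0$, the error $R_n-R$ also matters at the
moving point $f_n^\lambda$. The usual remedy is a uniform estimate on a ball
whose radius depends on $\lambda$.

We keep the classical comparison and obtain the norm bound qualitatively.
Fix $\lambda$. If $\norm{f_n^\lambda}$ exceeded the norm of an exact
solution by a fixed amount for infinitely many $n$, the extra penalty would
have to be offset by a fixed gain in empirical risk. A weak* cluster point
would then have expected risk below the minimum. So we can select
approximate solutions by their norms alone, and every cluster point of the
selected sequence has the required properties.

Sections~\ref{sec:prelim} and~\ref{sec:learning} fix the setting, and
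Section~\ref{sec:theorems} states the three convergence theorems of
\cite{Ye}. The whole proof of the main one, Theorem~\ref{thm:main}, is in
Section~\ref{sec:mainproof}. Example~\ref{ex:nonuniform} shows that the
argument survives when uniform convergence on balls fails, and
Example~\ref{ex:nets} shows that subnets cannot be replaced by sequences.
The representer and pseudo-approximation theorems of \cite{Ye} concern fixed
$n$ and $\lambda$ and are not discussed here.

\section{Notations and Preliminaries}\label{sec:prelim}

We follow the notation of \cite{Ye}. All spaces are real, and
$\RR_+:=(0,\infty)$.

\subsection{Banach Spaces and Predual Spaces}

Throughout, $\Banach$ is the dual of a Banach space $\Banach_*$. The norms
are $\norm{\cdot}$ and $\norm{\cdot}_*$, and $\langle f,\xi^*\rangle$ is the
pairing of $f\in\Banach$ with $\xi^*\in\Banach_*$. Weak* convergence in
$\Banach$ means convergence of all these pairings. A subnet is the
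composition of a net with an order-preserving map of directed sets that has
cofinal range.

We use two standard facts \cite[Section 2.6]{Megginson}. The first is the
Banach--Alaoglu theorem: closed balls of $\Banach$ are weakly* compact, so
every bounded net has a weakly* convergent subnet. The second is weak* lower
semi-continuity of the norm: $\norm{f}\le\liminf_\alpha\norm{f_\alpha}$
whenever $f_\alpha\to f$ weakly*.

\subsection{Linear-functional Data and Loss Functions}

The data at step $n\in\NN$ consist of inputs
$\vxi_n^*=(\xi^*_{n1},\dots,\xi^*_{nN_n})\in\Banach_*^{N_n}$ and outputs
$\vy_n\in Y^{N_n}$, where $Y$ is a set and $N_n\in\NN$. We write
\[
\langle f,\vxi_n^*\rangle:=\big(\langle f,\xi^*_{nk}\rangle\big)_{k=1}^{N_n},
\qquad
\Inputs:=\{\xi^*_{nk}:n\in\NN,\ 1\le k\le N_n\}.
\]
Each step also has a \emph{multi-loss function}
$\loss_n:\Banach_*^{N_n}\times Y^{N_n}\times\RR^{N_n}\to[0,\infty)$.
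The family $\mathcal{L}:=\{\loss_n:n\in\NN\}$ is \emph{uniformly local
Lipschitz continuous} if each $\theta>0$ admits a constant $C_\theta$ with
\begin{equation}\label{eq:lip}
\abs{\loss_n(\vxi^*,\vy,\vs)-\loss_n(\vxi^*,\vy,\vt)}
\le C_\theta\norm{\vs-\vt}_\infty
\end{equation}
for all $n$, $\vxi^*$, $\vy$ and all $\vs,\vt\in[-\theta,\theta]^{N_n}$.

\section{Regularized Learning in Banach Spaces}\label{sec:learning}

Given an \emph{expected risk function} $R:\Banach\to[0,\infty)$, the
\emph{exact solutions} are the minimizers of
\begin{equation}\label{eq:exact}
\inf_{f\in\Banach}R(f).
\end{equation}
They form a set $\Exact$. The \emph{empirical risk functions} are
$R_n(f):=\loss_n(\vxi_n^*,\vy_n,\langle f,\vxi_n^*\rangle)$.
Fix a continuous, strictly increasing, unbounded function
$\Phi:[0,\infty)\to[0,\infty)$. For $n\in\NN$ and $\lambda>0$, the
\emph{approximate solution} $f_n^\lambda$ is an arbitrarily chosen minimizer
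of
\begin{equation}\label{eq:approx}
\inf_{f\in\Banach}R_n(f)+\lambda\Phi(\norm{f}).
\end{equation}
Under Equation~\eqref{eq:lip} a minimizer exists. Indeed, $R_n$ is then a
continuous function of finitely many pairings, so the objective is weakly*
lower semi-continuous, and its sublevel sets are bounded and hence weakly*
compact.

The only property of $f_n^\lambda$ that we use is its definition:
\begin{equation}\label{eq:basic}
R_n(f_n^\lambda)+\lambda\Phi(\norm{f_n^\lambda})
\le R_n(g)+\lambda\Phi(\norm{g}),
\quad\text{for all }g\in\Banach.
\end{equation}
We regard $(f_n^\lambda)$ as a net on $\NN\times\RR_+$, directed by
increasing $n$ and decreasing $\lambda$. Along each of its subnets,
$n_\alpha\to\infty$ and $\lambda_\alpha\to0$.

\section{Theorems of Regularized Learning}\label{sec:theorems}

The following three results are Theorems 4.6, 4.7, and 4.8 of \cite{Ye}.
Their hypotheses are these.
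\begin{itemize}
\item[(I)] $R_n(f)\to R(f)$ for every $f\in\Banach$.
\item[(II)] The set $\Inputs$ has compact closure in the norm of
$\Banach_*$, and the family $\mathcal{L}$ is uniformly local Lipschitz
continuous.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume Conditions (I) and (II), and let $\Exact\ne\emptyset$. Then some
bounded subnet $(f_{n_\alpha}^{\lambda_\alpha})$ of $(f_n^\lambda)$
converges weakly* to an exact solution $f^0$, and
\[
\text{(i) }R(f^0)=\lim_\alpha R(f_{n_\alpha}^{\lambda_\alpha}),\quad
\text{(ii) }\norm{f^0}=\lim_\alpha\norm{f_{n_\alpha}^{\lambda_\alpha}},\quad
\text{(iii) }\norm{f^0}=\inf_{g\in\Exact}\norm{g}.
\]
\end{theorem}

The other two theorems concern a given subnet and a given sequence of
parameters.

\begin{theorem}\label{thm:subnet}
Assume Conditions (I) and (II). If a bounded subnet
$(f_{n_\alpha}^{\lambda_\alpha})$ of $(f_n^\lambda)$ has a weak* limit
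$f^0$, then $f^0\in\Exact$ and (i) holds. If in addition
\[
\lim_\alpha\frac{1}{\lambda_\alpha}\sup_{\xi^*\in\Inputs}
\abs{\langle f_{n_\alpha}^{\lambda_\alpha}-f^0,\xi^*\rangle}=0,
\]
then (ii) holds.
\end{theorem}

\begin{theorem}\label{thm:sequence}
Assume Conditions (I) and (II), and let $\Exact=\{f^0\}$. If $\lambda_n$
decreases to $0$ and $R_n(f^0)/\lambda_n\to0$, then the sequence
$(f_n^{\lambda_n})$ is bounded and converges weakly* to $f^0$, with
$R(f_n^{\lambda_n})\to R(f^0)$ and $\norm{f_n^{\lambda_n}}\to\norm{f^0}$.
\end{theorem}

\section{Proofs of Theorems}\label{sec:proofs}

Conditions (I) and (II) are in force in all proofs of this section.

\subsection{Proof of the Main Convergence Theorem}\label{sec:mainproof}

We begin with a standard equicontinuity estimate, which also underlies
\cite[Proposition 3.1 and Lemma 5.6]{Ye}.

\begin{lemma}\label{lem:limit}
If a bounded net $(f_\alpha)$ converges weakly* to $f$ and
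$n_\alpha\to\infty$, then $R_{n_\alpha}(f_\alpha)\to R(f)$ and
$R(f_\alpha)\to R(f)$.
\end{lemma}

\begin{proof}
Let $b$ bound $\norm{f}$ and all $\norm{f_\alpha}$, and put
$d_\alpha:=\sup_{\xi^*\in\Inputs}\abs{\langle f_\alpha-f,\xi^*\rangle}$.
For $\epsilon>0$, cover $\Inputs$ by finitely many balls of radius
$\epsilon$ with centers $\eta_j^*\in\Banach_*$. Then
$d_\alpha\le\max_j\lvert\langle f_\alpha-f,\eta_j^*\rangle\rvert+2b\epsilon$,
and the maximum tends to $0$. Hence $d_\alpha\to0$.
Equation~\eqref{eq:lip}, with any
$\theta>b\sup_{\xi^*\in\Inputs}\norm{\xi^*}_*$, gives
\begin{equation}\label{eq:equi}
\abs{R_n(f_\alpha)-R_n(f)}\le C_\theta d_\alpha,
\quad\text{for all }n\text{ and }\alpha.
\end{equation}
Now use Condition (I). Taking $n=n_\alpha$ gives the first limit, and
letting $n\to\infty$ with $\alpha$ fixed gives the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
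Let $m:=\inf\{\norm{g}:g\in\Exact\}$.

\smallskip
\emph{Step 1: for fixed $\lambda>0$ and $r>m$, we have
$\norm{f_n^\lambda}\le r$ for all large $n$.}
Choose $g\in\Exact$ with $\norm{g}<r$, and put
$\delta:=\lambda\Phi(r)-\lambda\Phi(\norm{g})>0$. The right side of
Equation~\eqref{eq:basic} is bounded in $n$ by Condition (I). Since
$R_n\ge0$ and $\Phi$ tends to infinity, the sequence $(f_n^\lambda)_n$ is
bounded. Suppose that $\norm{f_n^\lambda}>r$ for infinitely many $n$. For
these $n$, Equation~\eqref{eq:basic} gives
\[
R_n(f_n^\lambda)\le R_n(g)-\delta.
\]
A subnet of these terms converges weakly* to some $h\in\Banach$, and
Lemma~\ref{lem:limit} yields $R(h)\le R(g)-\delta$. This is impossible,
because $g$ minimizes $R$.

\smallskip
\emph{Step 2: let $\lambda$ tend to $0$.}
By Step 1, there are $n_1<n_2<\cdots$ with
$\norm{f_{n_k}^{1/k}}\le m+1/k$. This bounded sequence is a subnet of
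$(f_n^\lambda)$, since $k\mapsto(n_k,1/k)$ preserves order and has cofinal
range. Let $(f_{n_\alpha}^{\lambda_\alpha})$ be a further subnet with a
weak* limit $f^0$. For every $g\in\Banach$, Lemma~\ref{lem:limit} and
Equation~\eqref{eq:basic} give
\begin{equation}\label{eq:minimizer}
R(f^0)=\lim_\alpha R_{n_\alpha}(f_{n_\alpha}^{\lambda_\alpha})
\le\lim_\alpha\big(R_{n_\alpha}(g)+\lambda_\alpha\Phi(\norm{g})\big)=R(g).
\end{equation}
Thus $f^0\in\Exact$, and therefore
\[
m\le\norm{f^0}
\le\liminf_\alpha\norm{f_{n_\alpha}^{\lambda_\alpha}}
\le\limsup_\alpha\norm{f_{n_\alpha}^{\lambda_\alpha}}\le m.
\]
This proves (ii) and (iii), and (i) is the second limit in
Lemma~\ref{lem:limit}.
\end{proof}

\begin{remark}
It is noted in \cite{Ye} that Theorem~\ref{thm:main} remains true under the
weaker Condition (II$'$), which asks that
$\sup_n\abs{R_n(f_\alpha)-R_n(f)}\to0$ for every bounded net $(f_\alpha)$
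with weak* limit $f$. Our proof covers this version. In
Lemma~\ref{lem:limit}, the supremum takes the place of $C_\theta d_\alpha$,
and the approximate solutions exist because each $R_n$ is weakly* continuous
on balls.
\end{remark}

\begin{remark}\label{rem:onesided}
Except in proving (i), the two steps use only Condition (I),
Equation~\eqref{eq:basic}, and the one-sided inequality
\begin{equation}\label{eq:liminf}
R(f)\le\liminf_\alpha R_{n_\alpha}(f_\alpha)
\end{equation}
for nets as in Lemma~\ref{lem:limit}. This is the lower bound familiar from
$\Gamma$-convergence, restricted to bounded nets.
\end{remark}

\subsection{Proofs of the Other Convergence Theorems}

Because $\Phi$ is strictly increasing,
$\limsup_\alpha\Phi(r_\alpha)\le\Phi(r)$ implies
$\limsup_\alpha r_\alpha\le r$. Both proofs use this fact.

\begin{proof}[\bf Proof of Theorem~\ref{thm:subnet}]
Equation~\eqref{eq:minimizer} applies to the given subnet, so
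$f^0\in\Exact$, and Lemma~\ref{lem:limit} gives (i). Put
$d_\alpha:=\sup_{\xi^*\in\Inputs}
\lvert\langle f_{n_\alpha}^{\lambda_\alpha}-f^0,\xi^*\rangle\rvert$.
Equation~\eqref{eq:basic} with $g=f^0$ and Equation~\eqref{eq:equi} give
\[
\Phi(\norm{f_{n_\alpha}^{\lambda_\alpha}})
\le\Phi(\norm{f^0})+C_\theta d_\alpha/\lambda_\alpha.
\]
If $d_\alpha/\lambda_\alpha\to0$, then
$\limsup_\alpha\norm{f_{n_\alpha}^{\lambda_\alpha}}\le\norm{f^0}$, and (ii)
follows from lower semi-continuity of the norm.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sequence}]
Here the classical argument applies directly, as in \cite{Ye}.
Equation~\eqref{eq:basic} with $g=f^0$ gives
\[
\Phi(\norm{f_n^{\lambda_n}})\le\Phi(\norm{f^0})+R_n(f^0)/\lambda_n.
\]
Hence $\limsup_n\norm{f_n^{\lambda_n}}\le\norm{f^0}$, and the sequence lies
in a weakly* compact ball. By Theorem~\ref{thm:subnet} its only weak*
cluster point is $f^0$, so it converges weakly* to $f^0$. The risks converge
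by Lemma~\ref{lem:limit}, and the norms by lower semi-continuity.
\end{proof}

\section{Examples of Regularized Learning}\label{sec:examples}

Under Conditions (I) and (II), the empirical risks do converge uniformly on
balls. The first example confirms that our two steps do not depend on this.

\begin{example}\label{ex:nonuniform}
Let $\Banach=\ell_2$, fix $a\in\ell_2$, and take the unit vectors
$e_1,\dots,e_n$ as the inputs at step $n$. Put
\[
R_n(f):=\sum_{k=1}^n\abs{\langle f,e_k\rangle-a_k}^2,
\qquad R(f):=\norm{f-a}^2.
\]
Each $R_n$ is weakly* continuous, so approximate solutions exist, and
Condition (I) holds. The convergence is not uniform on the unit ball,
because $R(e_{n+1})-R_n(e_{n+1})\ge\abs{1-a_{n+1}}^2\to1$. However, $R_n$
increases with $n$. For nets as in Lemma~\ref{lem:limit} and each fixed $N$,
we therefore have
\[
\liminf_\alpha R_{n_\alpha}(f_\alpha)\ge\lim_\alpha R_N(f_\alpha)=R_N(f).
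\]
Letting $N\to\infty$ gives Equation~\eqref{eq:liminf}. By
Remark~\ref{rem:onesided}, the two steps produce a subnet that converges
weakly to $a$ and whose norms converge to $\norm{a}$. In a Hilbert space
this implies norm convergence, so (i) holds too.
\end{example}

The second example shows that the passage from a sequence to a subnet in
Step 2 cannot be avoided.

\begin{example}\label{ex:nets}
Let $\Banach_*=\RR\times\ell_\infty$ with the sum norm, so that
$\Banach=\RR\times\ell_\infty^*$ with
$\norm{(t,\nu)}=\max\{\abs{t},\norm{\nu}\}$. At every step, use the single
input $(1,0)$ and the loss $\abs{t-1}$, and let $\Phi(r)=r$. Then
$R_n(t,\nu)=R(t,\nu):=\abs{t-1}$, and the hypotheses of
Theorem~\ref{thm:main} hold. For $\lambda\le1$,
\[
\abs{t-1}+\lambda\norm{(t,\nu)}\ge\lambda\big(\abs{t-1}+\abs{t}\big)\ge\lambda.
\]
Equality holds at $(1,\nu_n)$, where $\nu_n(x):=x_n$ for $x\in\ell_\infty$.
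We may thus choose $f_n^\lambda:=(1,\nu_n)$ for all $\lambda\le1$.

Given sequences $n_j\to\infty$ and $\lambda_j\to0$, pass to a subsequence on
which the $n_j$ are distinct and $\lambda_j\le1$. Choose $x\in\ell_\infty$
with $x_{n_j}=(-1)^j$. Then
$\langle f_{n_j}^{\lambda_j},(0,x)\rangle=(-1)^j$. Hence no such sequence of
approximate solutions converges weakly*.
\end{example}

\section{Final Remark}

The proof separates the two roles of the penalty. For fixed $\lambda$, it
keeps the norms of the approximate solutions asymptotically at or below the
least norm of an exact solution. As $\lambda\to0$, it vanishes at each
comparison point, which makes the limits exact solutions. Neither role
depends on the product form $\lambda\Phi$. Provided that minimizers exist,
the same two steps prove Theorem~\ref{thm:main} for any penalties
$\Phi_\lambda(\norm{f})$ such that each $\Phi_\lambda$ is nonnegative,
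strictly increasing, and unbounded, and $\Phi_\lambda(r)\to0$ as
$\lambda\to0$ for each $r$. An extension of this kind is proposed in
\cite[Remark 3.2]{Ye}. Like the original proof, ours shows that suitable
pairs $(n,\lambda)$ exist and does not give a rule for computing them from
the data.

\end{document}
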